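# Replicable Learning of Thresholds: List Size vs. Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner is $\ell$-list-replicable if, for every data distribution, its output almost always belongs to a fixed list of $\ell$ accurate hypotheses. Thresholds over $N$ points can be learned with lists of size two when the sample size is unrestricted [Chase et al. 2023]. They can be learned replicably from $\mathrm{poly}(\log^*N)$ examples when shared randomness is unrestricted [Bun et al. 2023]. We determine the trade-off between these extremes.

For every fixed $\ell\ge2$, the sample complexity of proper $\ell$-list-replicable learning of thresholds is polynomially related to $\log^{(\ell-2)}N$, the $(\ell-2)$-fold iterated logarithm of $N$. Each additional list element therefore saves exactly one exponential. Improper learners can save at most one more list element.

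The lower bound extends to every concept class through its Littlestone dimension $d$, and it is tight for every class of VC dimension one. For these classes, and for $2^{O(\log^*d)}\le n\le 2^d$, the smallest list size achievable with $n$ examples is $\log^*d-\log^*n\pm O(1)$. We also determine, up to an additive constant, the number of shared random bits needed to learn these classes replicably from $n$ examples.

## 1 Introduction

When a learning algorithm is run twice on fresh data from the same source, we would like it to return the same hypothesis. For non-trivial tasks this cannot be guaranteed outright. We must either allow a short list of possible outputs or give the two runs common random bits. This paper asks how many examples are needed when the list is short or the common bits are few.

**List replicability.** A learner is $\ell$-*list-replicable* [CMY23, DPVV23] if every realizable distribution has a list of $\ell$ accurate hypotheses that contains the output with high probability. It is $\rho$-*globally stable* [BLM20] if some accurate hypothesis is output with probability at least $\rho$. With unrestricted samples, the best stability parameter of a class is the reciprocal of its best list size [CMY23].

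**Shared randomness.** A learner is *replicable* [ILPS22] if two runs with independent samples and the same random seed usually agree. Hopkins and Moran [HM25] showed that the shortest possible seed has length $\log(1/\rho)+O(1)$, where $\rho$ is the best stability parameter. This characterization also leaves the sample size unrestricted.

Dixon et al. [DPVV23] proposed minimizing list size and seed length together with the number of examples. Hopkins and Moran point out that the known sample-efficient methods use long seeds, and that being efficient in both resources appears to need new techniques. For estimating the biases of several coins, the trade-off between list size and sample size was recently determined by Chen et al. [CBPV26].

**Thresholds.** In distribution-free PAC learning the trade-off was, to our knowledge, open already for the class $\mathtt{THRESH}_N$ of thresholds over $N$ ordered points. Each resource on its own is well understood. The optimal list size is two [CMY23], so a constant number of shared bits suffices. With long seeds, $2^{O(\log^*N)}$ examples suffice for a replicable approximate median [ILPS22], and $\mathrm{poly}(\log^*N)$ examples suffice for replicably learning thresholds [BGH+23].

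For a fixed list size, the best lower bound we know of is roughly $\log^*N$. It follows by converting the learner into a differentially private one [BLM20] and applying [ALMM19]. This left open the possibility that lists of constant size and $\mathrm{poly}(\log^*N)$ examples can be had together. We show that they cannot.

### 1.1 Our Contributions

In this overview the error $\alpha<1/2$ is a constant, and the probability of leaving a list of size $\ell$ is $1/(4\ell)$.

**The trade-off for thresholds.** For every $\ell\ge2$, the sample complexity $n$ of proper $\ell$-list-replicable learning of $\mathtt{THRESH}_N$ satisfies
$$\frac{1}{12\ell^2}\big(\log^{(\ell-2)}N\big)^{1/(3\ell)}\;\le\; n\;\le\; 2^{O(\ell)}\big(\log^{(\ell-2)}N\big)^{2}$$
(Theorems 3.9 and 4.5). Lists of size $2,3,4,\dots$ thus require samples of size polynomial in $N,\ \log N,\ \log\log N,\dots$, respectively. The learner in the upper bound is deterministic and efficient. For improper learners the lower bound holds with $\log^{(\ell-1)}N$ in place of $\log^{(\ell-2)}N$.

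**Tools.** The two bounds rest on the following constructions.

- **Sparse selectors.** A selector maps a distribution on the line, in a Lipschitz manner, to a distribution on a few points between its extremes. We build a selector for a domain of size $2^k$ from a selector for the $k+1$ possible scales. This recursion on the exponent of an interval length, and the use of the heaviest interval of each length, are due to Beimel, Nissim and Stemmer [BNS13]. Returning an endpoint or the midpoint of a heavy dyadic interval is a device from the private interior point algorithms of [BNSV15, KLM+20]. What is new is that each level of the recursion adds only *one* point to the support.

- **A Ramsey argument of low uniformity.** Earlier lower bounds for thresholds [ALMM19, BGHH25] apply Ramsey's theorem to entire samples, which gives towers whose height is the sample size. We work instead with distributions supported on $\ell+1$ pairs of points. The KKM lemma yields a hypothesis that remains a likely output whichever pair is deleted. A Ramsey-type lemma then finds pairs for which no accurate hypothesis can do so. The height of the resulting tower depends on the list size alone.

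**Implications for other classes.** If a class has an $\ell$-list-replicable learner that uses $n$ examples, then its Littlestone dimension $d$ is at most a tower of height $\ell$ in $(n\ell)^{O(\ell)}$ (Theorem 5.1). For every class of VC dimension one we prove a matching upper bound. For a suitable constant $K$ and all $2^{K\log^*d}\le n\le2^d$, the optimal list size with $n$ examples, over all learners, is
$$\log^*d-\log^*n\pm O(1)$$
(Theorem 5.3).

**Implications for shared randomness.** For the same classes and sample sizes, the optimal seed length is $\log(\log^*d-\log^*n+2)\pm O(1)$ (Theorem 5.4). In particular, learning thresholds replicably from $2^{K\log^*N}$ examples takes $\log\log^*N\pm O(1)$ shared bits.

### 1.2 Open Questions

Three gaps remain in our bounds.

1. For a fixed $\ell$ we determine the number of logarithms, but not the exponent of $\log^{(\ell-2)}N$.
2. We do not know whether improper learners really save a list element.
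3. Our learners use at least $2^{\Omega(\ell)}$ examples. We do not show that lists of size $O(\log^*N)$ are compatible with $\mathrm{poly}(\log^*N)$ examples.

It would also be interesting to determine the trade-off in higher VC dimension, starting with axis-aligned boxes. We do not address the question of [HM25] on short seeds with $\mathrm{poly}(d)$ examples for general Littlestone classes.

### 1.3 Other Related Work

Topological arguments are the standard route to lower bounds on list size. Sperner's lemma and the KKM lemma are used in [DPVV23], the Poincaré–Miranda theorem in [CMY23], and a local Borsuk–Ulam theorem in [CCMY24]. Those bounds hold for every sample size, so for $\mathtt{THRESH}_N$ they cannot exceed two.

A recursion of depth $\log^*N$ was first used for replicability in the median algorithm of [ILPS22], which does not aim at a short seed. Gluing two lists so that their sizes add, rather than multiply, also appears in [BHH+26].

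## 2 Preliminaries

**Notations.** We write $[N]=\{1,\dots,N\}$, and $\log$ is to base two. For $x\ge1$ let $\log^{(0)}x=x$ and $\log^{(k+1)}x=\max\{1,\log\log^{(k)}x\}$. Let $\log^*x$ be the least $k$ with $\log^{(k)}x=1$. Let $\mathrm{tow}_0(x)=x$ and $\mathrm{tow}_{k+1}(x)=2^{\mathrm{tow}_k(x)}$. For $x,y\ge1$, we have $x\le\mathrm{tow}_k(y)$ if and only if $\log^{(k)}x\le y$. Also $\log^*\mathrm{tow}_k(y)=k+\log^*y$.

Let $\Delta_N$ be the set of distributions on $\{0,\dots,N\}$. For $P\in\Delta_N$ let $F_P(t)=\Pr_{x\sim P}[x\le t]$. The Kolmogorov distance is $d_K(P,Q)=\max_t|F_P(t)-F_Q(t)|$. It is at most the total variation distance $d_{TV}(P,Q)$. An integer $z$ is an *interior point* of $P$ if $\min\mathrm{supp}\,P\le z\le\max\mathrm{supp}\,P$. For $a\ge0$ let $\mathrm{clip}_a(x)=\min\{a,\max\{0,x\}\}$.

### 2.1 Preliminaries from Learning Theory

All domains are countable. A *hypothesis* is a function from the domain to $\{0,1\}$, and a *concept class* $C$ is a set of such functions. A distribution $D$ on labeled examples is *realizable* if some $c\in C$ labels its whole support correctly. We write $\mathrm{error}_D(h)=\Pr_{(x,y)\sim D}[h(x)\ne y]$. Learners may be randomized. A learner is *proper* if it always outputs a member of $C$.

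The class $\mathtt{THRESH}_N$ over $[N]$ consists of $c_0,\dots,c_N$, where $c_t(x)=1$ if and only if $x\le t$. A class *contains $k$ thresholds* if there are points $x_1,\dots,x_k$ and concepts $h_1,\dots,h_k$ such that $h_i(x_j)=1$ if and only if $j\le i$. We write $\mathrm{VC}(C)$ and $\mathrm{Ldim}(C)$ for the VC and Littlestone dimensions. The only property of the latter that our proofs use is the following.

**Theorem 2.1** (Shelah, Hodges; see [ALMM19, Theorem 3]). *If $\mathrm{Ldim}(C)\ge d$, then $C$ contains $\lfloor\log d\rfloor$ thresholds. If $C$ contains $k$ thresholds, then $\mathrm{Ldim}(C)\ge\lfloor\log k\rfloor$.*

The class $\mathtt{THRESH}_N$ has VC dimension one and Littlestone dimension $\lfloor\log(N+1)\rfloor$.

### 2.2 Replicable Learning

**Definition 2.2** ([CMY23, DPVV23]). An algorithm $A$ is an *$(\alpha,\beta,\ell,n)$-list-replicable learner* for $C$ if for every realizable $D$ there is a set $\mathcal L_D$ of at most $\ell$ hypotheses, each of error at most $\alpha$, such that $\Pr_{S\sim D^n}[A(S)\in\mathcal L_D]\ge1-\beta$.

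**Definition 2.3** ([BLM20]). An algorithm $A$ is an *$(\alpha,\rho,n)$-globally stable learner* for $C$ if for every realizable $D$ there is a hypothesis $h$ of error at most $\alpha$ such that $\Pr_{S\sim D^n}[A(S)=h]\ge\rho$.

**Definition 2.4** (cf. [ILPS22, HM25]). An algorithm $A$ is an *$(\alpha,s,n)$-replicable learner* for $C$ if for every realizable $D$,
$$\Pr\big[A(S;\sigma)=A(S';\sigma)\ \text{ and }\ \mathrm{error}_D(A(S;\sigma))\le\alpha\big]\ge9/10 .$$
Here $S,S'\sim D^n$ and the uniform seed $\sigma\in\{0,1\}^s$ are independent. Any further coins of the two runs are independent as well.

Global stability is implied by both of the other notions, so we prove our lower bounds for it.

**Observation 2.5.**

1. *An $(\alpha,\beta,\ell,n)$-list-replicable learner is $(\alpha,\rho,n)$-globally stable for $\rho=(1-\beta)/\ell$. If $\beta<1/(\ell+1)$, then $\rho>1/(\ell+1)$.*
2. *An $(\alpha,s,n)$-replicable learner, run with a random seed, is $(\alpha,\,0.9\cdot2^{-s},\,n)$-globally stable.*

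*Proof.* The first item is the pigeonhole principle. For the second, fix $D$ and let $p_\sigma(h)$ be the probability of the output $h$ under the seed $\sigma$. Some seed satisfies $\sum_hp_\sigma(h)^2\ge0.9$, where the sum is over hypotheses of error at most $\alpha$. Hence $p_\sigma(h)\ge0.9$ for one of these hypotheses. This seed is drawn with probability $2^{-s}$. ∎

### 2.3 The KKM Lemma

**Theorem 2.6** ([KKM29]). *Let $E_0,\dots,E_\ell$ be closed sets covering the simplex $\{w\in\mathbb R^{\ell+1}_{\ge0}:\sum_iw_i=1\}$. Suppose that each $E_i$ is disjoint from the facet $\{w_i=0\}$. Then some point of the simplex lies in all of $E_0,\dots,E_\ell$.*

### 2.4 Concentration Bounds

If $J$ is binomial with parameters $n,p$, and $0<\delta\le1$, then the Chernoff bound gives $\Pr[|J-pn|>\delta pn]\le2e^{-pn\delta^2/3}$. We also use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [Mas90]. It states that the empirical distribution function $\hat F$ of $n$ independent draws from $F$ satisfies $\Pr[\sup_t|\hat F(t)-F(t)|>\delta]\le2e^{-2n\delta^2}$.

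## 3 Learning with Short Lists

We first solve a deterministic problem, in which the input is a distribution rather than a sample. The learner is obtained in Section 3.4 by applying the solution to an empirical distribution.

### 3.1 Sparse Selectors

**Definition 3.1.** An *$(\ell,\lambda)$-selector* for $\{0,\dots,N\}$ is a map $\Phi:\Delta_N\to\Delta_N$ such that for all $P,Q\in\Delta_N$:

1. $\Phi(P)$ is supported on at most $\ell$ points.
2. Every point in the support of $\Phi(P)$ is an interior point of $P$.
3. $d_{TV}(\Phi(P),\Phi(Q))\le\lambda\cdot d_K(P,Q)$.

By the second property, a selector for $\{0,\dots,N\}$ restricts to a selector for $\{0,\dots,N'\}$ whenever $N'\le N$. The simplest selector rounds the mean at random.

**Lemma 3.2.** *There is a $(2,N)$-selector for $\{0,\dots,N\}$.*

*Proof.* Let $\mu_P=\sum_{t=0}^{N-1}(1-F_P(t))$ be the mean of $P$. Let $\Phi(P)$ be the law of $\lfloor\mu_P+u\rfloor$, where $u$ is uniform in $[0,1)$. Its support is contained in $\{\lfloor\mu_P\rfloor,\lceil\mu_P\rceil\}$, and both of these integers are interior points. Using the same $u$ for $P$ and $Q$ gives $d_{TV}(\Phi(P),\Phi(Q))\le|\mu_P-\mu_Q|\le N\,d_K(P,Q)$. ∎

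### 3.2 Towards a Recursive Selector

This subsection is an informal description of the construction. Suppose that the domain has $2^k$ points. At every sufficiently coarse scale, one dyadic interval holds more than $60\%$ of the mass, and a small perturbation of $P$ does not change which interval this is. If the scale is not too coarse, then neither half of that interval holds $70\%$ of the mass. In that case its left end, its midpoint or its right end is an interior point. The scales with both properties form an interval in $\{0,\dots,k\}$, so a selector for this much smaller domain can choose among them.

The smaller selector returns up to $\ell$ scales, and each scale offers three candidate points. As $P$ varies, weight must move continuously from one candidate to another. If every scale made this move on its own schedule, all of them could be in mid-move at once, and the support would at least double.

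We avoid this by laying the weights of the scales along $(0,1)$ in increasing order and making a *single* cut. Weight below the cut goes to endpoints, all on the same side. Weight above the cut goes to midpoints. The side changes from left to right only when the cut is at zero. At most one scale is then split between two candidates.

### 3.3 The Recursive Step

Fix $k\ge1$ and a distribution $P$ on $\{0,\dots,2^k-1\}$. For $0\le j\le k$, a *$j$-block* is a subset of the domain of the form $\{i2^j,\dots,(i+1)2^j-1\}$. The *midpoint* of a block is the largest element of its left half. The midpoint of a $0$-block is its only element.

Let $W_P(j)$ be the largest mass of a $j$-block. This function is non-decreasing, and $W_P(k)=1$. Call a scale $j$ *heavy* if $W_P(j)>1/2$. For a heavy $j$, let $v_j$ be the unique $j$-block of mass greater than $1/2$. Let $L_j$ and $R_j$ be the masses strictly to the left and strictly to the right of $v_j$. The blocks $v_j$ are nested, so $L_j$ and $R_j$ are non-increasing in $j$. For heavy $j$ define
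$$f^{R}(j)=10\max_{j\le i\le k}\min\{R_i-0.15,\ 0.15-L_i\},\qquad f^{L}(j)=10\max_{j\le i\le k}\min\{L_i-0.15,\ 0.15-R_i\}.$$
Both functions are non-increasing.

**Claim 3.3.** *At most one of the functions $f^R,f^L$ takes a positive value.*

*Proof.* Otherwise there are heavy scales $i,i'$ with $R_i>0.15>L_i$ and $L_{i'}>0.15>R_{i'}$. The inequality $R_i>R_{i'}$ forces $i<i'$, and the inequality $L_{i'}>L_i$ forces $i'<i$. ∎

> **Algorithm *Lift***
>
> **Input:** a distribution $P$ on $\{0,\dots,2^k-1\}$, and an $(\ell,\lambda)$-selector $\Psi$ for $\{0,\dots,k\}$ with $\lambda\ge1$.
>
> 1. Define $P'\in\Delta_k$ by $F_{P'}(j)=\mathrm{clip}_1(10\,W_P(j)-6)$.
>
> *% $P'$ lives on the scales at which $W_P$ climbs from $0.6$ to $0.7$.*
>
> 2. Let $\nu=\Psi(P')$. For $u\in(0,1)$, let $j(u)$ be the least $j$ with $F_\nu(j)\ge u$.
>
> 3. For $u\in(0,1)$ and $j=j(u)$, define $z(u)$ by the following rules.
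>    - (R) If $u<f^R(j)$, then $z(u)=\max v_j$.
>    - (L) If $u<f^L(j)$, then $z(u)=\min v_j$.
>    - (M) Otherwise, $z(u)$ is the midpoint of $v_j$.
>
> *% By Claim 3.3, rules (R) and (L) do not conflict.*
>
> 4. Return the law $\Phi(P)$ of $z(u)$ for a uniform $u\in(0,1)$.

The smallest point in the support of $P'$ is the first scale with $W_P(j)>0.6$. The largest is the first scale with $W_P(j)\ge0.7$. Since $\Psi$ selects interior points, every $j\in\mathrm{supp}\,\nu$ satisfies
$$W_P(j)>0.6,\qquad\text{and}\qquad W_P(j-1)<0.7\ \text{ if } j\ge1. \tag{1}$$
In particular such a $j$ is heavy, so Step 3 is well defined. We now verify the three properties of a selector.

**Claim 3.4.** *$\Phi(P)$ is supported on at most $\ell+1$ points.*

*Proof.* By Claim 3.3, one of the rules (R) and (L) is never used. Suppose that it is (L); the other case is identical. The function $u-f^R(j(u))$ is increasing, so rule (R) is used on an initial segment of $(0,1)$ and rule (M) on the rest. The function $j(u)$ partitions $(0,1)$ into at most $\ell$ intervals, and the end of the initial segment splits at most one of them. The function $z(u)$ is constant on each resulting piece. ∎

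**Claim 3.5.** *For every $u$, the point $z(u)$ is an interior point of $P$.*

*Proof.* Let $j=j(u)$ and $z=z(u)$. If rule (R) is used, then $f^R(j)>0$, so $R_j\ge R_i>0.15$ for some $i\ge j$. There is thus mass to the right of $z$. There is also mass in $v_j$, all of whose points are at most $z$. Rule (L) is symmetric.

Suppose that rule (M) is used. If $j=0$, then $z$ has positive mass. Let $j\ge1$, and assume that no mass lies at or to the left of $z$. Then $L_j=0$, and all the mass of $v_j$ lies in its right half. By (1) this mass is less than $0.7$, so $R_j>0.3$. Therefore $f^R(j)\ge1.5>u$, and rule (R) would have been used. In the same way, if no mass lies strictly to the right of $z$, then $R_j=0$ and $L_j>0.3$, and rule (L) would have been used. ∎

**Claim 3.6.** *For all $P,Q$ we have $d_{TV}(\Phi(P),\Phi(Q))\le220\lambda\cdot d_K(P,Q)$.*

*Proof.* Let $\eta=d_K(P,Q)$. The distance $d_K$ is additive along the line segment from $P$ to $Q$. By subdividing this segment we may assume that $\eta\le1/20$. We mark the objects of the execution on $Q$ with a tilde.

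The masses of an interval under $P$ and $Q$ differ by at most $2\eta$. Hence $|W_P(j)-W_Q(j)|\le2\eta$ for all $j$, and $d_K(P',Q')\le20\eta$. It follows that
$$\theta:=d_{TV}(\nu,\tilde\nu)\le20\lambda\eta .$$

Let $\mathcal J=\mathrm{supp}\,\nu\cup\mathrm{supp}\,\tilde\nu$, and let $j\in\mathcal J$ and $i\ge j$. By (1), some $i$-block has mass greater than $0.6$ under one of the two distributions. Its mass under the other is greater than $0.6-2\eta\ge1/2$. So $i$ is heavy for both, and $v_i=\tilde v_i$. It follows that $|L_i-\tilde L_i|\le\eta$ and $|R_i-\tilde R_i|\le\eta$. Therefore $|f^R(j)-\tilde f^R(j)|\le10\eta$, and likewise for $f^L$.

Since the blocks agree, the output is the same function of the pair (scale, rule) in both executions. It suffices to compare the laws of this pair. Let $\pi^R(j)$ be the probability that $j(u)=j$ and rule (R) is used, and define $\pi^L(j)$ and $\pi^M(j)$ similarly. For $j\in\mathcal J$,
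$$\pi^R(j)=\mathrm{clip}_{\nu(j)}(e_j),\qquad\text{where } e_j=f^R(j)-F_\nu(j-1).$$
We have $|e_j-\tilde e_j|\le\kappa:=10\eta+\theta$, and
$$|\pi^R(j)-\tilde\pi^R(j)|\le\big|\mathrm{clip}_{\nu(j)}(e_j)-\mathrm{clip}_{\nu(j)}(\tilde e_j)\big|+|\nu(j)-\tilde\nu(j)| .$$

The first term on the right is the measure of the set of $u$ with $j(u)=j$ that lie between $f^R(j)$ and $f^R(j)+\tilde e_j-e_j$. These sets are disjoint for different $j$, and all of them are contained in $\{u:|u-f^R(j(u))|\le\kappa\}$. The latter set has measure at most $2\kappa$, because $u-f^R(j(u))$ increases at least as fast as $u$. Summing over $j$ gives
$$\|\pi^R-\tilde\pi^R\|_1\le2\kappa+2\theta=20\eta+4\theta .$$

The same bound holds for $\pi^L$. Since $\pi^M=\nu-\pi^R-\pi^L$, we also get $\|\pi^M-\tilde\pi^M\|_1\le40\eta+10\theta$. The total variation distance is at most half the sum of these three bounds, which is $40\eta+9\theta\le220\lambda\eta$. ∎

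Iterating the step gives the following theorem.

**Theorem 3.7.** *For every $N\ge1$ and $\ell\ge2$ there is an $(\ell,\lambda)$-selector for $\{0,\dots,N\}$ with $\lambda=4\cdot220^{\ell-2}\log^{(\ell-2)}N$.*

*Proof.* Let $N_0=N$ and $N_{i+1}=\lfloor\log N_i\rfloor+1$, so that $N_i\le2^{N_{i+1}}-1$. Start with the $(2,N_{\ell-2})$-selector of Lemma 3.2 and apply *Lift* $\ell-2$ times. By Claims 3.4–3.6, the result is an $(\ell,220^{\ell-2}N_{\ell-2})$-selector for $\{0,\dots,N\}$.

For $y\ge1$ we have $\log(y+3)+1\le\log y+3$. By induction, $N_i\le\log^{(i)}N+3\le4\log^{(i)}N$. ∎

### 3.4 A Proper List-Replicable Learner for $\mathtt{THRESH}_N$

The learner applies the selector to the rightmost $\alpha$ of the mass of the positive examples. Fix $0<\alpha\le1/2$. For $Z\in\Delta_N$ let $T_Z(t)=1-F_Z(t)$, and define $\mathrm{top}(Z)\in\Delta_N$ by
$$F_{\mathrm{top}(Z)}(t)=1-\min\{T_Z(t),\alpha\}/\alpha .$$
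Every interior point $t$ of $\mathrm{top}(Z)$ satisfies
$$T_Z(t)<\alpha\qquad\text{and}\qquad t\le\max\mathrm{supp}\,Z. \tag{2}$$

**Lemma 3.8.** *Let $0<\eta\le1$, and let $\hat Z$ be the empirical distribution of $n\ge\frac{24}{\alpha\eta^2}\ln\frac4\beta$ independent draws from $Z$. With probability at least $1-\beta$ we have $d_K(\mathrm{top}(Z),\mathrm{top}(\hat Z))\le\eta$.*

*Proof.* Generate the $i$-th draw as $\min\{t:T_Z(t)<V_i\}$, where the $V_i$ are independent and uniform in $(0,1]$. Let $\hat U$ be the empirical distribution function of the $V_i$. Then $T_{\hat Z}(t)=\hat U(T_Z(t))$.

It suffices to show that $|\hat U(v)-v|\le\eta\alpha$ for all $0\le v\le2\alpha$. This handles every $t$ with $T_Z(t)\le2\alpha$ directly. If $T_Z(t)>2\alpha$, it gives $T_{\hat Z}(t)\ge\hat U(2\alpha)\ge\alpha$, and both distribution functions vanish at $t$.

Let $J$ be the number of indices with $V_i\le2\alpha$. By the Chernoff bound, $|J/n-2\alpha|\le\eta\alpha/2$ except with probability $2e^{-\alpha n\eta^2/24}$. On this event $J\ge\alpha n$. Given the set of these indices, the corresponding values $V_i/(2\alpha)$ are independent and uniform. By the DKW inequality, their empirical distribution function $\hat U_J$ is within $\eta/4$ of the identity, except with probability $2e^{-\alpha n\eta^2/8}$. Since $\hat U(v)=\frac Jn\hat U_J(\frac v{2\alpha})$, we conclude that
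$$|\hat U(v)-v|\le|J/n-2\alpha|+2\alpha\cdot\eta/4\le\eta\alpha .\qquad∎$$

> **Algorithm *ListThresholds***
>
> **Input:** a sample $(x_i,y_i)_{i=1}^n$ and parameters $\alpha,\ell$.
>
> 1. Let $z_i=x_i$ if $y_i=1$, and $z_i=0$ otherwise.
> 2. Let $\hat Z$ be the empirical distribution of $z_1,\dots,z_n$, and let $\hat P=\mathrm{top}(\hat Z)$.
> 3. Let $t$ be the smallest point of maximal mass under $\Phi(\hat P)$, where $\Phi$ is the selector of Theorem 3.7.
> 4. Return $c_t$.

**Theorem 3.9.** *For every $\ell\ge2$ and $0<\alpha,\beta\le1/2$, algorithm ListThresholds is a proper $(\alpha,\beta,\ell,n)$-list-replicable learner for $\mathtt{THRESH}_N$ with*
$$n=2^{O(\ell)}\cdot\big(\log^{(\ell-2)}N\big)^2\cdot\frac{\log(1/\beta)}{\alpha}.$$
*It is deterministic and uses $\mathrm{poly}(n,\log N)$ arithmetic operations.*

*Proof.* Fix a realizable $D$. Let $Z$ be the law of $z_1$, let $P=\mathrm{top}(Z)$, and let $\mathcal L_D=\{c_t:t\in\mathrm{supp}\,\Phi(P)\}$. This list has at most $\ell$ members. By (2), each of them errs on less than $\alpha$ mass of positive examples. None of them errs on a negative example, because every negative point exceeds $\max\mathrm{supp}\,Z$.

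Apply Lemma 3.8 with $\eta=1/(2\ell\lambda)$, where $\lambda$ is as in Theorem 3.7. This requires $n\ge\frac{96\ell^2\lambda^2}{\alpha}\ln\frac4\beta$, which is the stated bound. With probability at least $1-\beta$ we get $d_{TV}(\Phi(P),\Phi(\hat P))\le1/(2\ell)$. The point $t$ has mass at least $1/\ell$ under $\Phi(\hat P)$, so it has positive mass under $\Phi(P)$. Hence $c_t\in\mathcal L_D$.

For the running time, each call to *Lift* computes $O(\log N)$ values of $W$ by scanning the support of its input. This support has size at most $n+O(\log N)$. The call then recurses once and makes one cut. ∎

**Remark 3.10.** The selector also finds approximate medians. Replace $\mathrm{top}(Z)$ by the distribution whose distribution function is $\mathrm{clip}_1\big((F_Z-\frac12+\alpha)/(2\alpha)\big)$. Its interior points $t$ satisfy $F_Z(t)>\frac12-\alpha$ and $F_Z(t-1)<\frac12+\alpha$. Using the DKW inequality in place of Lemma 3.8 gives the bound of Theorem 3.9 with $\alpha^2$ in place of $\alpha$.

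## 4 Short Lists Require Large Samples

We first extract a combinatorial object from a globally stable learner. We then show that no such object exists over a large domain.

### 4.1 From Stable Learners to Common Hypotheses

**Definition 4.1.** An *$r$-chain* in $Y\subseteq[N]$ is a sequence $X$ of $r$ pairs $p_i=(a_i,b_i)$ of elements of $Y$ with $a_1<b_1<a_2<\dots<a_r<b_r$. We write $V(X)$ for the set of its $2r$ points, $X-p$ for the chain obtained by deleting the pair $p$, and $+$ for concatenation.

An *$(r,m)$-assignment* on $Y$ maps every $(r-1)$-chain $B$ in $Y$ to a set $G(B)$ of at most $m$ hypotheses $[N]\to\{0,1\}$. For an $r$-chain $X$ let
$$\mathrm{Common}_G(X)=\bigcap_{p\in X}G(X-p).$$

**Lemma 4.2.** *Let $\ell\ge2$, $\alpha<1/2$ and $\rho>1/(\ell+1)$. Let $A$ be an $(\alpha,\rho,n)$-globally stable learner for $\mathtt{THRESH}_N$, and let $m=(3n\ell^2)^\ell$. Then there is an $(\ell+1,m)$-assignment $G$ on $[N]$, consisting of possible outputs of $A$, such that:*

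1. *For every $\ell$-chain $B$, no hypothesis in $G(B)$ is constant on $V(B)$.*
2. *For every $(\ell+1)$-chain $X$, the set $\mathrm{Common}_G(X)$ is non-empty.*

*Proof.* For a chain $X$ and a probability vector $w$ indexed by its pairs, define a distribution $D_{X,w}$ as follows. Partition $[0,1)$ into consecutive half-open intervals $I_i$ of lengths $w_i$, in the order of the chain. Draw a uniform $u\in[0,1)$, and let $i$ be such that $u\in I_i$. Output $(a_i,1)$ if $u<1/2$, and $(b_i,0)$ otherwise. These distributions have four properties.

- $D_{X,w}$ is realizable. If $1/2\in I_i$, then $c_{a_i}$ labels it correctly.
- Each label has probability $1/2$, so a hypothesis that is constant on $V(X)$ has error $1/2$.
- If $w_i=0$, then deleting $p_i$ and $w_i$ does not change the distribution.
- If $X$ has $r$ pairs and the partial sums of $w$ and $w'$ differ by at most $\delta$, then $d_{TV}(D_{X,w},D_{X,w'})\le(r-1)\delta$. This follows by using the same $u$ for both.

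Call $h$ a *witness* for $D$ if $\mathrm{error}_D(h)\le\alpha$ and $\Pr_{S\sim D^n}[A(S)=h]\ge\rho$. Every realizable distribution has at least one witness. It has at most $\ell$ witnesses, because $(\ell+1)\rho>1$. For an $\ell$-chain $B$, let $G(B)$ be the set of hypotheses that are witnesses for $D_{B,w}$ for some $w$. Item 1 holds because $\alpha<1/2$.

We next bound $|G(B)|$. Round the partial sums of $w$ down to multiples of $1/(2n\ell^2)$, and call the resulting vector $w'$. The samples drawn from $D_{B,w}$ and $D_{B,w'}$ are at total variation distance at most
$$\frac{\ell-1}{2\ell^2}\le\frac1{2(\ell+1)}<\frac\rho2 .$$
So a witness for $D_{B,w}$ is output with probability at least $\rho/2$ under $D_{B,w'}$. There are at most $(2n\ell^2+1)^{\ell-1}$ vectors $w'$, and each accounts for at most $2(\ell+1)$ hypotheses. Thus $|G(B)|\le(3n\ell^2)^\ell$.

For Item 2, let $X=(p_0,\dots,p_\ell)$. Let $E_h$ be the set of $w$ such that $h$ is a witness for $D_{X,w}$. Errors and output probabilities are continuous in $w$, so the finitely many sets $E_h$ are closed. They cover the simplex.

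Suppose that $\mathrm{Common}_G(X)$ is empty. Then every $h$ has an index $i(h)$ with $h\notin G(X-p_{i(h)})$, and so $E_h$ is disjoint from the facet $\{w_{i(h)}=0\}$. Apply Theorem 2.6 to the sets $\bigcup_{h:\,i(h)=i}E_h$ for $i=0,\dots,\ell$. We obtain a vector $w$ for which $D_{X,w}$ has $\ell+1$ distinct witnesses, a contradiction. ∎

### 4.2 A Ramsey-Type Lemma

We begin by passing to a subsequence on which the hypotheses of a chain do not distinguish between points that come after the chain. This is a variant of the end-homogeneous sequences of Erdős and Rado [ER52].

**Claim 4.3.** *Let $r\ge2$ and $m,M\ge1$. Let $G$ be an $(r,m)$-assignment on a set $Y$ with $|Y|\ge2^{2mM^{2r-2}}$. Then there are $y_1<\dots<y_M$ in $Y$ with the following property. If $B$ is an $(r-1)$-chain in $\{y_1,\dots,y_M\}$ whose last point is $y_i$, then every $h\in G(B)$ is constant on $\{y_{i+1},\dots,y_M\}$.*

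*Proof.* Let $g=mM^{2r-3}$ and $Y_0=Y$, so that $|Y_0|\ge2^{(g+1)M}$. For $i=1,\dots,M$, let $y_i=\min Y_{i-1}$. There are at most $M^{2r-3}$ chains of $r-1$ pairs in $\{y_1,\dots,y_i\}$ that end at $y_i$. Together they are assigned at most $g$ hypotheses. Partition $Y_{i-1}\setminus\{y_i\}$ according to the values of these hypotheses, and let $Y_i$ be a largest part.

As long as $|Y_{i-1}|\ge2$, we have $|Y_i|\ge(|Y_{i-1}|-1)/2^g\ge|Y_{i-1}|/2^{g+1}$. By induction $|Y_i|\ge2^{(g+1)(M-i)}$, so the process completes. All the points chosen after $y_i$ lie in $Y_i$, which gives the property. ∎

Each use of Claim 4.3 costs one exponential. In the next lemma the first use handles two pairs, and every further use handles one more.

**Lemma 4.4.** *Let $m\ge1$. For every $r\ge2$ there is an integer $T_r\le\mathrm{tow}_{r-1}(2400m^3)-4$ with the following property. For every $(r,m)$-assignment $G$ on a set $Y$ with $|Y|\ge T_r$, there are an $r$-chain $X$ in $Y$ and a point $u\in Y$ with $u>\max V(X)$, such that every $h\in\mathrm{Common}_G(X)$ is constant on $V(X)\cup\{u\}$.*

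*Proof.* Let $T_2=2^{98m^3}$, and let $T_r=2^{2m(T_{r-1}+3)^{2r-2}}$ for $r\ge3$. We prove the property by induction on $r$, and then bound $T_r$.

*The case $r=2$.* Apply Claim 4.3 with $M=2m+5$. This is possible because $2m(2m+5)^2\le98m^3$. Let $p_i=(y_{2i-1},y_{2i})$ for $1\le i\le m+2$, let $q=p_{m+2}$, and let $u=y_M$.

For each $h\in G(q)$, mark the last point $y_k$ with $h(y_k)\ne h(u)$, if there is one. At most $m$ points are marked, so some pair $p_i$ with $i\le m+1$ contains no marked point. Let $X=p_i+q$, and let $h\in\mathrm{Common}_G(X)=G(p_i)\cap G(q)$.

Since $h\in G(p_i)$, it equals $h(u)$ on all of $y_{2i+1},\dots,y_M$. If it differed from $h(u)$ at a point of $p_i$, then the point marked for $h$ would lie in $p_i$. Hence $h$ is constant on $V(X)\cup\{u\}$.

*The case $r\ge3$.* Apply Claim 4.3 with $M=T_{r-1}+3$. Let $Y'=\{y_1,\dots,y_{M-3}\}$, let $q=(y_{M-2},y_{M-1})$, and let $u=y_M$. Define an $(r-1,m)$-assignment on $Y'$ by $G'(B)=G(B+q)$. The induction hypothesis gives an $(r-1)$-chain $X'$ in $Y'$ and a later point $u'\in Y'$. Let $X=X'+q$. Then
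$$\mathrm{Common}_G(X)=\mathrm{Common}_{G'}(X')\cap G(X').$$
A hypothesis in the first set on the right is constant on $V(X')\cup\{u'\}$. By Claim 4.3, a hypothesis in the second set is constant on $\{u'\}\cup V(q)\cup\{u\}$. These two sets of points share $u'$. So a hypothesis in $\mathrm{Common}_G(X)$ is constant on $V(X)\cup\{u\}$.

*The bound on $T_r$.* Let $x=2400m^3$. We show that $T_r^{8(r+1)}\le\mathrm{tow}_{r-1}(x)$, which implies the stated bound. For $r=2$ this holds because $24\cdot98\le2400$. Let $r\ge3$. Since $2m\le T_{r-1}$ and $T_{r-1}+3\le T_{r-1}^2$, we have $\log T_r\le T_{r-1}^{4r-3}$. Therefore
$$\log\big(T_r^{8(r+1)}\big)\le8(r+1)\,T_{r-1}^{4r-3}\le T_{r-1}^{8r}\le\mathrm{tow}_{r-2}(x).\qquad∎$$

### 4.3 A Lower Bound for $\mathtt{THRESH}_N$

Applying Lemma 4.4 to all $\ell+1$ pairs would give a tower of height $\ell$. We save one level by fixing the first pair in advance. For proper learners we save another level by fixing the last pair too.

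**Theorem 4.5.** *Let $\ell\ge2$, $\alpha<1/2$ and $\rho>1/(\ell+1)$. Let $A$ be an $(\alpha,\rho,n)$-globally stable learner for $\mathtt{THRESH}_N$, and let $x=(12n\ell^2)^{3\ell}$. Then $N\le\mathrm{tow}_{\ell-1}(x)$, and if $A$ is proper then $N\le\mathrm{tow}_{\ell-2}(x)$. Equivalently,*
$$n\ge\frac{(\log^{(\ell-1)}N)^{1/(3\ell)}}{12\ell^2}\quad\text{in general,}\qquad n\ge\frac{(\log^{(\ell-2)}N)^{1/(3\ell)}}{12\ell^2}\quad\text{if $A$ is proper.}$$
*The same bounds hold for $(\alpha,\beta,\ell,n)$-list-replicable learners with $\beta<1/(\ell+1)$.*

*Proof.* Let $G$ and $m=(3n\ell^2)^\ell$ be given by Lemma 4.2. Since $2400\le4^{3\ell}$, we have $2400m^3\le x$. Let $p=(1,2)$ and $q=(N-1,N)$.

*General learners.* Suppose that $N>\mathrm{tow}_{\ell-1}(x)$. Define an $(\ell,m)$-assignment on $\{3,\dots,N\}$ by $G'(B)=G(p+B)$. Lemma 4.4 gives an $\ell$-chain $X$ such that every member of $\mathrm{Common}_{G'}(X)$ is constant on $V(X)$. By Item 2 of Lemma 4.2, there is a hypothesis
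$$h\in\mathrm{Common}_G(p+X)=\mathrm{Common}_{G'}(X)\cap G(X).$$
This $h$ lies in $G(X)$ and is constant on $V(X)$, contradicting Item 1.

*Proper learners.* Now all the hypotheses assigned by $G$ are thresholds. Suppose that $N>\mathrm{tow}_{\ell-2}(x)$. Define an $(\ell-1,m)$-assignment on $Y=\{3,\dots,N-2\}$ by $G'(B)=G(p+B+q)$.

We claim that there is an $(\ell-1)$-chain $X$ in $Y$ such that every member of $\mathrm{Common}_{G'}(X)$ is constant on $V(X)$. For $\ell\ge3$ this follows from Lemma 4.4. For $\ell=2$, the set $\mathrm{Common}_{G'}(X)=G(p+q)$ does not depend on $X$. Each of its at most $m$ thresholds separates at most one pair of the form $(a,a+1)$. The set $Y$ contains $N-5>m$ such pairs, so one of them can serve as $X$.

By Item 2 of Lemma 4.2, there is a threshold
$$h\in\mathrm{Common}_G(p+X+q)=\mathrm{Common}_{G'}(X)\cap G(p+X)\cap G(X+q).$$
It is constant on $V(X)$. If its value there is $1$, then it is also $1$ on $p$, so it is constant on $V(p+X)$. If its value there is $0$, then it is also $0$ on $q$, so it is constant on $V(X+q)$. Either case contradicts Item 1.

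The statement on list-replicable learners follows from Observation 2.5. ∎

In terms of global stability, the sample complexity drops exponentially each time $\rho$ falls below the reciprocal of an integer.

**Corollary 4.6.** *Fix $0<\alpha<1/2$, an integer $\ell\ge2$, and $\rho$ with $\frac1{\ell+1}<\rho<\frac1\ell$. The least $n$ for which $\mathtt{THRESH}_N$ has a proper $(\alpha,\rho,n)$-globally stable learner is $(\log^{(\ell-2)}N)^{\Theta(1)}$ as $N\to\infty$.*

*Proof.* The lower bound is Theorem 4.5. For the upper bound, use Theorem 3.9 with $\beta=1-\rho\ell$, together with Observation 2.5. ∎

## 5 Other Classes and Shared Randomness

### 5.1 A Lower Bound for Every Class

**Theorem 5.1.** *Let $\ell\ge2$, $\alpha<1/2$ and $\rho>1/(\ell+1)$. If $C$ has an $(\alpha,\rho,n)$-globally stable learner, then*
$$\mathrm{Ldim}(C)<4\,\mathrm{tow}_\ell\big((12n\ell^2)^{3\ell}\big).$$
*In particular, if $d=\mathrm{Ldim}(C)\ge1$ and $n\ge\log^*d$, then $\ell\ge\log^*d-\log^*n-5$.*

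*Proof.* Let $x=(12n\ell^2)^{3\ell}$. Suppose that $C$ contains $k\ge2$ thresholds, on the points $x_1,\dots,x_k$. Its restriction to $x_2,\dots,x_k$ then includes a copy of $\mathtt{THRESH}_{k-1}$. Restricting the learner's output to these points gives an $(\alpha,\rho,n)$-globally stable learner for $\mathtt{THRESH}_{k-1}$. By Theorem 4.5, $k\le\mathrm{tow}_{\ell-1}(x)+1$. By Theorem 2.1, $\mathrm{Ldim}(C)<2^{\mathrm{tow}_{\ell-1}(x)+2}=4\,\mathrm{tow}_\ell(x)$.

The second statement is immediate if $\ell>n$. Otherwise $n\ge2$ and $x\le(12n^3)^{3n}\le\mathrm{tow}_4(n)$. Hence $d\le\mathrm{tow}_{\ell+1}(x)\le\mathrm{tow}_{\ell+5}(n)$, and $\log^*d\le\ell+5+\log^*n$. ∎

### 5.2 Classes of VC Dimension One

To extend the upper bound we use the tree structure of classes of VC dimension one, described by Ben-David [Ben15]. Yan [Yan25] used the same structure for private learning. We include the short derivation.

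**Lemma 5.2.** *Let $\mathrm{VC}(C)=1$ and $\mathrm{Ldim}(C)=d<\infty$. Then $C$ has a (possibly improper) $(\alpha,\beta,\ell,n)$-list-replicable learner with the sample size of Theorem 3.9 for $N=2^{d+1}$.*

*Proof.* We XOR all concepts, labels and hypotheses with one fixed concept. This preserves errors and both dimensions. Viewing concepts as sets, we may thus assume that $\emptyset\in C$.

On the points that belong to some concept, write $x\preceq x'$ if every concept containing $x'$ also contains $x$. Write $x\prec x'$ if in addition $x'\not\preceq x$. Any two points of a concept $c$ are comparable. Otherwise they would be shattered by $\emptyset$, by $c$, and by the two concepts that witness their incomparability.

Suppose that $x_1\prec\dots\prec x_k$. For every $i$, some concept contains $x_1,\dots,x_i$ and none of the later points. So $C$ contains $k$ thresholds, and $k<N$ by Theorem 2.1. Let $\mathrm{depth}(x)\in[N]$ be the length of the longest such sequence that ends at $x$. For two points $x,x'$ of the same concept, $x\preceq x'$ if and only if $\mathrm{depth}(x)\le\mathrm{depth}(x')$.

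The learner sets $z_i=\mathrm{depth}(x_i)$ for positive examples and $z_i=0$ for negative ones. It computes $t$ by Steps 2 and 3 of *ListThresholds*. If $t=0$, it outputs $\emptyset$. Otherwise, by (2) applied to $\hat Z$, the sample contains a positive example $x'$ of depth at least $t$. The learner outputs $\{x:x\preceq x',\ \mathrm{depth}(x)\le t\}$.

Fix a realizable $D$ and a concept $c$ consistent with it, and let $Z$ be the law of $z_1$. In both cases the output equals
$$h_t=\{x\in c:\mathrm{depth}(x)\le t\}.$$
This hypothesis depends on the sample only through $t$, and its error is $T_Z(t)$. The proof of Theorem 3.9 now applies with the list $\{h_t:t\in\mathrm{supp}\,\Phi(\mathrm{top}(Z))\}$. ∎

Let $\mathrm{List}(C,n)$ be the least $\ell\ge2$ such that $C$ has a $(\frac1{10},\frac1{4\ell},\ell,n)$-list-replicable learner, proper or not.

**Theorem 5.3.** *There is an absolute constant $K$ such that the following holds. Let $\mathrm{VC}(C)=1$ and $2\le d=\mathrm{Ldim}(C)<\infty$, and let $2^{K\log^*d}\le n\le2^d$. Then*
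$$\big|\,\mathrm{List}(C,n)-(\log^*d-\log^*n)\,\big|\le6 .$$

*Proof.* The lower bound follows from Observation 2.5 and Theorem 5.1.

For the upper bound, let $N=2^{d+1}$ and $\ell=\log^*N-\log^*n+4$. Then $4\le\ell\le\log^*d-\log^*n+6$. We take $K\ge2$, so that $\log^*n\ge2$. The number $y=\log^{(\ell-2)}N$ satisfies $\log^*y=\log^*n-2$, and hence $y<\log n$. The learner of Lemma 5.2 therefore needs $2^{O(\log^*d)}\log^2n$ examples. This is at most $n$ when $K$ is large enough. ∎

### 5.3 The Number of Shared Random Bits

Let $\mathrm{Bits}(C,n)$ be the least $s$ such that $C$ has a $(\frac1{10},s,n)$-replicable learner. To obtain a short seed, we use it to choose a quantile of the selector's output.

**Theorem 5.4.** *Under the assumptions of Theorem 5.3, with $K$ large enough,*
$$\mathrm{Bits}(C,n)=\log\big(\log^*d-\log^*n+2\big)\pm O(1).$$

*Proof.* Let $k=\log^*d-\log^*n+2$. Since $n\le2^d$, we have $k\ge1$.

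*Lower bound.* By Observation 2.5, a learner with an $s$-bit seed is globally stable with $\rho=0.9\cdot2^{-s}$. This exceeds $1/(\ell+1)$ for $\ell=2^{s+1}$. Theorem 5.1 gives $2^{s+1}\ge k-7$. Hence $k\le9\cdot2^s$, and $s\ge\log k-O(1)$.

*Upper bound.* Take $N$ and $\ell\le k+4$ as in the proof of Theorem 5.3. Let $\Phi$ be the $(\ell,\lambda)$-selector of Theorem 3.7, and let $s=\lceil\log(20\ell)\rceil$. Interpret the seed as a uniform element $u$ of $\{(2i-1)2^{-s-1}:1\le i\le2^s\}$. Run the learner of Lemma 5.2, except that $t$ is now the least point with $F_{\Phi(\hat P)}(t)\ge u$. This point lies in the support of $\Phi(\hat P)$, so the output is again $h_t$.

Fix a realizable distribution and let $P=\mathrm{top}(Z)$. Call a seed *bad* if it is at distance less than $2^{-s-1}$ from some value of $F_{\Phi(P)}$. The values $0$ and $1$ make no seed bad. There are at most $\ell-1$ other values, and each makes at most one seed bad. So the seed is bad with probability at most $1/20$.

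Apply Lemma 3.8 with $\eta=2^{-s-2}/\lambda$ and $\beta=1/40$. This needs $O(\ell^2\lambda^2)=2^{O(\log^*d)}\log^2n\le n$ examples. Except with probability $1/20$, both runs satisfy $d_K(\Phi(\hat P),\Phi(P))\le2^{-s-2}$.

Suppose that this holds and that the seed is not bad. Then in both runs, for every $t$, we have $F_{\Phi(\hat P)}(t)\ge u$ if and only if $F_{\Phi(P)}(t)\ge u$. The two runs therefore choose the same point $t\in\mathrm{supp}\,\Phi(P)$. They output the same hypothesis $h_t$, and by (2) its error is less than $1/10$. ∎
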